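\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\gCor}{\mathrm{gCor}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{Sample Size Thresholds for Consistency of the\\ Gini $K$-sample Test in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang and Dang \cite{SD} based a $K$-sample test on a central limit theorem for the Gini covariance in which the sample size $n$ and the dimension $p$ both diverge. We determine how large $n$ must be for this test to be consistent. Let the observed vector consist of the first $p$ terms of a fixed random sequence with bounded fourth moments, and let the class probabilities be fixed. We prove that the test is consistent against every such alternative if and only if $\log n/\sqrt p\to\infty$. For finitely many informative coordinates followed by i.i.d.\ noise, all with finite eighth moments, we find the exact value of $\log n/\sqrt p$ at which the limiting power jumps from the level to one. The exponent $1/2$ cannot be lowered by replacing the Euclidean distance with any nonrandom rotation invariant dissimilarity that satisfies the conditions of the central limit theorem. If the coordinates are independent within classes, the best exponent for such dissimilarities is $1/3$, and a Gaussian kernel with bandwidth $p^{1/6}$ attains it. The lower bounds hold even when the class label is a function of the first coordinate.
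\end{abstract}

\tableofcontents

\section{Introduction}
The Gini covariance of Dang \emph{et al.} \cite{Dang} quantifies how much the distribution of a vector $\bi X\in\R^p$ varies with a label $Y\in\{1,\dots,K\}$. Write $p_k=P(Y=k)>0$. Let $F$ and $\psi$ be the distribution and characteristic function of $\bi X$, and let $F_k$ and $\psi_k$ be their counterparts in class $k$. With a normalizing constant $c(p)$,
\begin{equation}\label{eq:def}
\gCov(\bi X,Y)=c(p)\sum_{k=1}^Kp_k\int_{\R^p}\frac{|\psi_k(\bi t)-\psi(\bi t)|^2}{\|\bi t\|^{p+1}}\,d\bi t .
\end{equation}
This is positive unless $F_1=\dots=F_K$. In fixed dimension, tests built on it, like the closely related energy tests \cite{RS}, are therefore consistent against all alternatives with suitable moments.

Following the work of Gao \emph{et al.} \cite{GFLS} on distance correlation, Sang and Dang \cite{SD} proved under moment conditions that the studentized sample Gini covariance has a normal null limit as $n,p\to\infty$. Their theorem imposes no explicit relation between $n$ and $p$. For consistency they assume $\sqrt n\,\gCov(\bi X,Y)\to\infty$. Since (\ref{eq:def}) changes when coordinates are added, even uninformative ones, it is not clear what this assumption demands of $n$. In particular, it leaves open which growth rates preserve consistency against all alternatives.

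A loss of power in high dimension is well documented. Ramdas \emph{et al.} \cite{Ramdas} exhibited a polynomial decay in $p$ for alternatives of constant Kullback--Leibler divergence. Zhu and Shao \cite{ZS} and Chakraborty and Zhang \cite{CZ} showed that, with few observations, energy and kernel statistics respond mainly to means and to traces of covariance matrices. Gao and Shao \cite{GS} gave sufficient conditions for the power to tend to one, and Langmore \cite{Lang} expanded the energy distance in moments. The closest work is that of Yan and Zhang \cite{YZ}. For a factor model and a smooth radial kernel with squared bandwidth of order $p$, they showed under regularity conditions that the power is trivial when the first $2(r-1)$ moments agree and $n=o(p^{2r-5/2})$, where $r\ge2$ is fixed. These results concern differences in a moment of finite order. They give no growth rate that suffices for all alternatives, because different distributions can share all their moments.

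Our first objective is to find that rate. Our second is to decide whether another kernel can improve it. Kernel versions of the Gini covariance were introduced in \cite{Zhang}, and their study in high dimension, including Gaussian and neural tangent kernels, was proposed in \cite{SD}. We take $\bi X$ to be the first $p$ terms of a fixed sequence with bounded fourth moments, keep $p_1,\dots,p_K$ fixed, and obtain the following.
\begin{itemize}
\item The Gini test is consistent against every alternative if and only if $\log n/\sqrt p\to\infty$. The coordinates may depend on each other in any way.
\item With finitely many informative coordinates, i.i.d.\ noise of variance $\sigma^2$ and finite eighth moments, the transition occurs at $\log n=\sigma\tau\sqrt{2p}$. Here $\tau$ is the radius of the largest centered ball on which the characteristic functions of the classes agree.
\item If $\log n=o(\sqrt p)$, there is one alternative that defeats every nonrandom rotation invariant dissimilarity satisfying the conditions of the central limit theorem.
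\item For coordinates that are independent within classes, the same is true if $\log n=o(p^{1/3})$. A narrow Gaussian kernel is consistent against all such alternatives if $\log n/p^{1/3}\to\infty$.
\end{itemize}

The sufficiency in the first item comes from a dimension-free inequality for the Gini correlation. It is a quantitative counterpart of the theorem of Lyons \cite{Lyons} that Hilbert space has strong negative type; see \cite{Gerber} for lower bounds on energy distances in fixed dimension. The examples combine known devices: characteristic functions that agree on an interval \cite[Chapter XV]{Feller}, periodic perturbations that preserve all moments, which go back to Stieltjes, and Ingham's infinite products \cite{Ingham}. Placing a moment matching coordinate in Gaussian noise is also the basis of the statistical query bounds in \cite{DKS}.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm. The positive constants $c$ and $C$ may depend on the population, but not on $n$, $p$ or the dissimilarity. Limits are taken as $p\to\infty$ with $n=n_p\to\infty$, and all arguments apply equally along a subsequence.

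Section \ref{sec:main} describes the tests and states the theorems. Section \ref{sec:ex} constructs the alternatives used in the lower bounds, and Section \ref{sec:con} discusses what remains open. The proofs are in the Appendix.

\section{Consistency of Gini covariance tests in high dimension}\label{sec:main}
\subsection{Gini covariance and fixed alternatives}
Fix $K\ge2$ and $p_1,\dots,p_K$. A \emph{population} is the joint law of $Y$ and a real sequence $(\xi_1,\xi_2,\dots)$ with $\sup_j\E\xi_j^4<\infty$. In dimension $p$ we observe $n$ independent copies $(\bi X_i,Y_i)$ of $(\bi X,Y)$, where $\bi X=(\xi_1,\dots,\xi_p)^T$. The population is a \emph{fixed alternative} if $Y$ is not independent of the sequence. Equivalently, $Y$ and $(\xi_1,\dots,\xi_q)$ are dependent for some $q$. Raising $p$ never removes information from the data.

A \emph{dissimilarity} is a nonrandom symmetric Borel function $g$ on $\R^p\times\R^p$ with $\E g^2(\bi X_1,\bi X_2)<\infty$. It may depend on $p$, on $n$ and on the population. We call it \emph{invariant} if $g(\bi x,\bi y)$ is a Borel function of $(\|\bi x\|,\|\bi y\|,\bi x^T\bi y)$. This class contains all radial and inner product kernels, with no requirement of smoothness or definiteness. With $\bi X_1^{(k)},\bi X_2^{(k)}$ drawn independently from $F_k$, put
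\[
\gCov(\bi X,Y;g)=\E g(\bi X_1,\bi X_2)-\sum_{k=1}^Kp_k\E g(\bi X_1^{(k)},\bi X_2^{(k)}).
\]
For $g(\bi x,\bi y)=\|\bi x-\bi y\|$ this equals (\ref{eq:def}) by \cite{Dang}, and we omit $g$. The Gini correlation is $\gCor(\bi X,Y)=\gCov(\bi X,Y)/\Delta$, where $\Delta=\E\|\bi X_1-\bi X_2\|$.

\subsection{U-estimators and the test}
Let $n_k$ be the size of class $k$ in the sample, $\hat p_k=n_k/n$ and $g_{ij}=g(\bi X_i,\bi X_j)$. The estimator of \cite{SD}, written for a general dissimilarity, is
\[
\gCov_n(\bi X,Y;g)=\binom n2^{-1}\sum_{i<j}g_{ij}-\sum_{k=1}^K\hat p_k\binom{n_k}2^{-1}\sum_{i<j:\,Y_i=Y_j=k}g_{ij}.
\]
With $g_{i\cdot}=\sum_{j\ne i}g_{ij}$ and $g_{\cdot\cdot}=\sum_ig_{i\cdot}$, the centering of \cite{SR} gives
\[
A_{ij}=g_{ij}-\frac{g_{i\cdot}+g_{j\cdot}}{n-2}+\frac{g_{\cdot\cdot}}{(n-1)(n-2)},\qquad V_n^2=\frac1{n(n-3)}\sum_{i\ne j}A_{ij}^2 .
\]
The test statistic is
\[
T_n(g)=\frac{\gCov_n(\bi X,Y;g)}{\hat\sigma_0},\qquad
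\hat\sigma_0^2=\bigg(\sum_{k=1}^K\hat p_k^2\binom{n_k}2^{-1}-\binom n2^{-1}\bigg)V_n^2,
\]
with $T_n(g)=0$ if $\hat\sigma_0=0$ or some $n_k<2$. At a fixed level $\alpha\in(0,1)$, the test rejects when $T_n(g)$ exceeds the upper $\alpha$ quantile of ${\cal N}(0,1)$. The \emph{Gini test} uses the Euclidean distance, and its statistic is denoted by $T_n$.

Define the double centered dissimilarity and its norm by
\[
d(\bi x,\bi y)=g(\bi x,\bi y)-\E g(\bi x,\bi X_2)-\E g(\bi X_1,\bi y)+\E g_{12},\qquad V=V(g)=\|d_{12}\|_2,
\]
where $d_{ij}=d(\bi X_i,\bi X_j)$. The null limit in \cite{SD} is derived from three conditions.
\begin{description}
\item[C1.] $\E\|\bi X\|^4<\infty$;
\item[C2.] $V>0$ and $\E d_{12}^4/(nV^4)\to0$;
\item[C3.] $\E(d_{13}d_{23}d_{14}d_{24})/V^4\to0$.
\end{description}
Every population satisfies \textbf{C1}. The other two conditions involve only $g$ and the marginal law $F$, so they make sense under an alternative. They are then the conditions that justify the normal critical value at the null with the same $F$.

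\subsection{Decay of the Gini correlation}
The first theorem bounds the Gini correlation from below by the discrepancy at a single frequency.

\begin{theorem}\label{th:ineq}
Let $\bi X$ be any random vector in $\R^p$ with $\E\|\bi X\|<\infty$. If $\varepsilon=p_k|\psi_k(\bi u)-\psi(\bi u)|>0$ for some $k$ and $\bi u\in\R^p$, then
\[
\gCor(\bi X,Y)\ge\Big(\frac\varepsilon5\Big)^{25}\exp\Big(-\frac{40\,\|\bi u\|\,\Delta}{\varepsilon}\Big).
\]
Consequently, every fixed alternative satisfies $\gCov(\bi X,Y)\ge e^{-C\sqrt p}$ for all large $p$.
\end{theorem}

Independent noise already produces decay of this order. In that case the constant can be computed, and it determines the power of the test.

\begin{theorem}\label{th:exact}
Suppose that $\bi Z=(\xi_1,\dots,\xi_q)^T$ and $Y$ are dependent, and that $\xi_{q+1},\xi_{q+2},\dots$ are i.i.d.\ with variance $\sigma^2>0$ and independent of $(\bi Z,Y)$. Assume $\E\xi_j^8<\infty$ for all $j$. Let $\tau\in[0,\infty)$ be the largest number such that the $K$ conditional characteristic functions of $\bi Z$ agree on $\{\|\bi t\|\le\tau\}$. Then the Euclidean distance satisfies \textbf{C1}--\textbf{C3}, and
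\begin{equation}\label{eq:rate}
\frac{\log\gCov(\bi X,Y)}{\sqrt p}\to-\sqrt2\,\sigma\tau .
\end{equation}
Moreover,
\begin{enumerate}
\item if $\liminf\log n/\sqrt p>\sqrt2\,\sigma\tau$, then $T_n\to\infty$ in probability and the power tends to $1$;
\item if $\limsup\log n/\sqrt p<\sqrt2\,\sigma\tau$, then $T_n\tod{\cal N}(0,1)$ and the power tends to $\alpha$.
\end{enumerate}
\end{theorem}

In this model $\Delta\sim\sigma\sqrt{2p}$, so that $\gCor(\bi X,Y)=\exp\{-(\tau+o(1))\Delta\}$. Example 1 below shows that $\tau$ can be positive, and arbitrarily large for a fixed law of $\bi Z$. The exponential dependence on $\Delta$ in Theorem \ref{th:ineq} is therefore necessary.

\subsection{Threshold for the K-sample test}
The two theorems lead to a necessary and sufficient condition on the sample size.

\begin{theorem}\label{th:iff}
The power of the Gini test tends to one under every fixed alternative if and only if
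\[
\log n/\sqrt p\to\infty .
\]
If this condition fails, the power tends to $\alpha$ along a subsequence under a fixed alternative with the following properties: \textbf{C1}--\textbf{C3} hold, $Y$ is a function of $\xi_1$, and $\xi_2,\xi_3,\dots$ are i.i.d.\ standard normal and independent of $\xi_1$.
\end{theorem}

\begin{remark}\label{rem:perm}
The same condition is necessary and sufficient for consistency of the permutation test based on $\gCov_n$. When $\hat\sigma_0>0$, the permutation distribution of $T_n$ has mean $0$ and variance $1$ by Lemma \ref{lem:basic}. By Cantelli's inequality, the permutation p-value is at most $1/(1+T_n^2)$ if $T_n>0$, and at least $T_n^2/(1+T_n^2)$ if $T_n<0$. The permutation test is thus consistent when $T_n\to\infty$ in probability, and inconsistent when $T_n$ has a normal limit along a subsequence. These are the two cases obtained in the proof of Theorem \ref{th:iff}.
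\end{remark}

\subsection{Kernel Gini covariance}
We next allow an arbitrary invariant dissimilarity. The alternative in the following theorem is chosen first, and $g$ may be tailored to it.

\begin{theorem}\label{th:all}
Let $\gamma\in\{1/2,1/3\}$ and suppose $\liminf\log n/p^\gamma=0$. There are a fixed alternative and an infinite set ${\cal P}$ of dimensions such that, for every sequence of invariant dissimilarities $g=g_p$, the following hold as $p\to\infty$ in ${\cal P}$.
\begin{enumerate}
\item For each fixed $\beta>0$, eventually $|\gCov(\bi X,Y;g)|\le n^{-\beta}V(g)$.
\item If $g$ satisfies \textbf{C2} and \textbf{C3}, then $T_n(g)\tod{\cal N}(0,1)$ and the power tends to $\alpha$.
\end{enumerate}
Under this alternative $Y$ is a function of $\xi_1$, and the Euclidean distance satisfies \textbf{C1}--\textbf{C3}. For $\gamma=1/3$ the coordinates are independent given $Y$. If $\log n=o(p^\gamma/\log^8p)$, then ${\cal P}$ can be the set of all dimensions, and the alternative need not depend on the sequence $(n_p)$.
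\end{theorem}

The null standard deviation of the estimator has order $V(g)/n$. Part 1 says that the signal is negligible on this scale, whether or not \textbf{C2} and \textbf{C3} hold.

By Theorem \ref{th:iff}, the Euclidean distance attains the exponent $1/2$. It still needs that exponent when the coordinates are independent, while Theorem \ref{th:all} then gives only $1/3$. The gap is closed by the kernel distance of \cite{Zhang} for a Gaussian kernel. Its bandwidth $p^{1/6}$ is far below the typical interpoint distance, which has order $p^{1/2}$.

\begin{theorem}\label{th:gauss}
Let $g(\bi x,\bi y)=\{2-2\exp(-p^{-1/3}\|\bi x-\bi y\|^2)\}^{1/2}$. Suppose that $\xi_1,\xi_2,\dots$ are independent given $Y$ and that $\log n/p^{1/3}\to\infty$.
\begin{enumerate}
\item Under every such fixed alternative, $T_n(g)\to\infty$ in probability.
\item If $Y$ is independent of the sequence and $\inf_j\var(\xi_j)>0$, then $g$ satisfies \textbf{C2} and \textbf{C3}, and $T_n(g)\tod{\cal N}(0,1)$.
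\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}
All lower bounds use one informative coordinate, constructed in Example 1. The other two examples add noise to it.
\begin{description}
\item[Example 1.] Take $b_0\ge b_1\ge\dots>0$ with $\sum_jb_j\le1/2$, and take $\omega\ge2$. Let $Z$ have the density
\[
f(z)=c_f\prod_{j\ge0}\Big(\frac{\sin b_jz}{b_jz}\Big)^2,
\]
where $c_f$ is the normalizing constant. Split $[0,1)$ into intervals of lengths $p_1,\dots,p_K$. Set $Y=k$ when the fractional part of $\omega Z/(2\pi)$ lies in the $k$th interval.
\end{description}
The $K$ conditional laws of $Z$ are mutually singular. Lemma \ref{lem:ex} shows that they have the same moments and that $\tau\ge\omega-1$.
\begin{description}
\item[Example 2.] Let $\xi_1=Z$ and $Y$ be as in Example 1. Let $\xi_2,\xi_3,\dots$ be i.i.d.\ standard normal and independent of $Z$.
\item[Example 3.] Let $\xi_1=Z$ and $Y$ be as in Example 1. Let $\xi_2,\xi_3,\dots$ be jointly Gaussian and independent of $Z$, with means $0$ and variances $1$. Arrange them in consecutive blocks of lengths $1,2,3,\dots$, with correlation $1/2$ within a block and $0$ between blocks.
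\end{description}
The two exponents have a common explanation. When $b_M$ is nearly of order $1/M$, the label affects the joint law of a few inner products only at frequencies of about $1/M$ and higher, up to an error $e^{-M}$. Noise with $r$ eigenvalues of size $\lambda\le M$ damps these frequencies by a factor of about $\exp(-r\lambda^2/M^2)$. The two errors balance when $M^3$ has order $r\lambda^2$. This product has order $p$ in Example 2 and $p^{3/2}$ in Example 3. Lemma \ref{lem:gram} makes the argument precise.

\section{Conclusions and future work}\label{sec:con}
Under \textbf{C1}--\textbf{C3} the Gini test has the correct asymptotic level, but consistency against all fixed alternatives requires $\log n/\sqrt p\to\infty$. Among invariant dissimilarities satisfying \textbf{C2} and \textbf{C3}, the exponent $1/2$ is optimal. Independence of the coordinates within classes lowers the optimum to $1/3$.

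These are limits of Gini-type statistics, and they do not apply to all tests. For instance, one may apply the permutation test to the first $q$ coordinates at level $2^{-q}\alpha$ for each $q\le p$. By Lemma \ref{lem:one} and Remark \ref{rem:perm}, this procedure is consistent against every fixed alternative whenever $n,p\to\infty$. It is not rotation invariant. Three questions are left open.
\begin{itemize}
\item Theorem \ref{th:all} does not cover the boundary case in which $\log n$ has exact order $p^\gamma$. We have settled the boundary only for the Euclidean distance.
\item Without \textbf{C2} and \textbf{C3}, we bound the signal of a general invariant dissimilarity, but not the power of its permutation test.
\item Dissimilarities chosen from the data are not covered.
\end{itemize}

\section{Appendix}
Put $I_k(y)=1\{y=k\}$ and $\pi_k(\bi x)=P(Y=k\mid\bi X=\bi x)$. Let $D$ be the integral operator on $L^2(F)$ with kernel $d$, so that $D1=0$. We write $\|\cdot\|_{(s)}$ for Schatten norms and $\|\cdot\|_{\rm op}$ for the operator norm. Then $V=\|D\|_{(2)}$, and \textbf{C3} says that $\|D\|_{(4)}=o(V)$. We abbreviate the population and sample Gini covariances for the dissimilarity at hand by $G$ and $G_n$. We work on the event that all $n_k\ge2$, whose probability tends to one.

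For $a>0$ and $\bi N\sim{\cal N}_p(\bi 0,\bi I)$, let
\begin{equation}\label{eq:m}
\begin{split}
m(a)&=\sum_kp_k\E e^{-a\|\bi X_1^{(k)}-\bi X_2^{(k)}\|^2}-\E e^{-a\|\bi X_1-\bi X_2\|^2}\\
&=\sum_kp_k\E\big|\psi_k(\sqrt{2a}\bi N)-\psi(\sqrt{2a}\bi N)\big|^2 .
\end{split}
\end{equation}
The classical formula $\|\bi x\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-a\|\bi x\|^2})a^{-3/2}da$ (see \cite{Sch}) shows that $-D$ is positive semidefinite for the Euclidean distance, and that
\begin{equation}\label{eq:mix}
\gCov(\bi X,Y)=\frac1{2\sqrt\pi}\int_0^\infty m(a)\,a^{-3/2}\,da .
\end{equation}

We use Theorem 1 of Hall \cite{Hall}. Let $U_1,\dots,U_n$ be i.i.d., and let $H$ be a symmetric square integrable kernel, depending on $n$, with $\E(H(U_1,U_2)\mid U_1)=0$. Identify $H$ with its integral operator. If $(\|H\|_{(4)}^4+n^{-1}\E H^4)/(\E H^2)^2\to0$, then
\[
\Big(\frac{n^2}2\E H^2\Big)^{-1/2}\sum_{i<j}H(U_i,U_j)\tod{\cal N}(0,1).
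\]

\subsection{Lemmas}
Define the $U$-statistics
\[
S_0=\frac1{n(n-1)}\sum_{i\ne j}d_{ij},\qquad S_k=\frac1{n(n-1)}\sum_{i\ne j}d_{ij}I_k(Y_i)I_k(Y_j),\quad 1\le k\le K.
\]
The kernel of $S_0$ is degenerate. The kernel of $S_k$ has conditional mean $I_k(Y_1)(D\pi_k)(\bi X_1)$ given $(\bi X_1,Y_1)$. The variance formula for $U$-statistics therefore gives
\begin{equation}\label{eq:S}
S_0=O_P(V/n),\qquad S_k=\langle\pi_k,D\pi_k\rangle+O_P\big(n^{-1/2}\|D\pi_k\|_2+V/n\big).
\end{equation}

\begin{lemma}\label{lem:basic}
For every population and every sequence of dissimilarities,
\begin{enumerate}
\item $G=-\sum_k\langle\pi_k,D\pi_k\rangle/p_k$ and $G_n=S_0-\sum_k\frac{n-1}{n_k-1}S_k$;
\item $\hat\sigma_0=O_P(V/n)$, and under \textbf{C2}, $n^2\hat\sigma_0^2/V^2\to2(K-1)$ in probability;
\item under a uniform random permutation of the labels, $G_n$ has mean $0$ and variance $\hat\sigma_0^2$. In particular, $G_n\ne0$ implies $\hat\sigma_0>0$.
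\end{enumerate}
\end{lemma}
\begin{proof}
We have $G_n=\sum_{i\ne j}w_{ij}g_{ij}$ with
\[
w_{ij}=\frac1{n(n-1)}-\frac{1\{Y_i=Y_j\}}{n(n_{Y_i}-1)} .
\]
This array is symmetric and has zero row sums. Adding a function of the form $v(\bi x)+v(\bi y)$ to $g$ thus changes neither $G_n$ nor $G$. Replacing $g$ by $d$ gives part 1.

Among symmetric arrays indexed by $i\ne j$, the additive arrays $(v_i+v_j)$ form a space of dimension $n$. The array $(A_{ij})$ has zero row sums and differs from $(d_{ij})$ by an additive array. Hence $\sum A_{ij}^2=\sum d_{ij}^2-R_n$, where $R_n\ge0$ is the squared norm of the projection of $(d_{ij})$ on the additive arrays. The $d_{ij}$ with $i<j$ are centered and uncorrelated, so $\E R_n=2nV^2$ and $\E V_n^2=V^2$. The average of the $d_{ij}^2$ has variance at most $2\E d_{12}^4/n$. Under \textbf{C2} it follows that $V_n^2/V^2\to1$ in probability. Part 2 follows because the factor multiplying $V_n^2$ in $\hat\sigma_0^2$ is
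\[
2\sum_{i\ne j}w_{ij}^2=\frac2{n^2}\Big(\sum_k\frac{n_k}{n_k-1}-\frac n{n-1}\Big).
\]

For part 3 write $G_n=\sum w_{ij}A_{ij}$, which has permutation mean $0$. Let $(a_{ij})$ be symmetric with zero row sums, and put $Q_a=\sum_{i\ne j}a_{ij}^2$. The sums of $a_{ij}a_{il}$ and of $a_{ij}a_{lr}$ over distinct indices are $-Q_a$ and $2Q_a$. With $(n)_s$ denoting the falling factorial, the permutation variance is
\[
Q_wQ_A\Big(\frac2{(n)_2}+\frac4{(n)_3}+\frac4{(n)_4}\Big)=\frac{2Q_wQ_A}{n(n-3)}=\hat\sigma_0^2 .\qedhere
\]
\end{proof}

If $-D$ is positive semidefinite, part 1 and $\|D\|_{\rm op}\le V$ yield
\begin{equation}\label{eq:psd}
|\langle\pi_k,D\pi_k\rangle|\le G,\qquad\|D\pi_k\|_2^2\le VG .
\end{equation}

\begin{lemma}\label{lem:one}
If $-D$ is positive semidefinite and $nG/V\to\infty$, then $T_n(g)\to\infty$ in probability.
\end{lemma}
\begin{proof}
By (\ref{eq:psd}), all error terms in (\ref{eq:S}) are $o_P(G)$. Since $(n-1)/(n_k-1)\to1/p_k$ in probability, Lemma \ref{lem:basic} gives $G_n/G\to1$ in probability. It also gives $\hat\sigma_0=o_P(G)$, and $\hat\sigma_0>0$ with probability tending to one.
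\end{proof}

\begin{lemma}\label{lem:clt}
Assume \textbf{C2} and \textbf{C3}. Suppose that for all $k$ and $l$,
\begin{gather}
\langle\pi_k,D\pi_k\rangle=o(V/n),\qquad\|D\pi_k\|_2^2=o(V^2/n),\label{eq:i}\\
\E\big(d_{12}^2I_k(Y_1)I_l(Y_2)\big)=(p_kp_l+o(1))V^2.\label{eq:ii}
\end{gather}
Then $T_n(g)\tod{\cal N}(0,1)$.
\end{lemma}
\begin{proof}
By (\ref{eq:S}) and (\ref{eq:i}), $S_k=O_P(V/n)$. Therefore $G_n=S_0-\sum_kS_k/p_k+o_P(V/n)$. The main term is the $U$-statistic with kernel
\[
H_0\big((\bi x,y),(\bi x',y')\big)=d(\bi x,\bi x')\big(1-1\{y=y'\}/p_y\big).
\]
Its mean is $o(V/n)$. The conditional mean of $H_0$ given the first argument is $-(D\pi_y)(\bi x)/p_y$, whose $L^2$ norm is $o(V/\sqrt n)$. By the Hoeffding decomposition, we may replace $H_0$ by its double centered version $H$ at the cost of $o_P(V/n)$. By (\ref{eq:ii}),
\[
\E H^2=V^2\sum_{k,l}p_kp_l\big(1-1\{k=l\}/p_k\big)^2+o(V^2)=(K-1+o(1))V^2 .
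\]
Also $\E H^4\le C\E d_{12}^4$. On the $L^2$ space of $(\bi X,Y)$, the kernel $d$ defines an operator $D'$ with the same Schatten norms as $D$. The operator of $H_0$ is $D'-\sum_kp_k^{-1}I_kD'I_k$, where $I_k$ acts by multiplication. The operator of $H$ is its compression to the centered functions. Thus $\|H\|_{(4)}\le C\|D\|_{(4)}$. Hall's theorem now gives $nG_n/V\tod{\cal N}(0,2(K-1))$, and part 2 of Lemma \ref{lem:basic} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:lin}
Suppose that, after an isometry of $\R^p$, $\bi X=(\bi Z,\sqrt{\lambda_1}W_1,\dots,\sqrt{\lambda_{p-q}}W_{p-q})$. Here $(\bi Z,Y)$ has a fixed law with $\E\|\bi Z\|^8<\infty$. The $W_j$ are i.i.d.\ and independent of $(\bi Z,Y)$, and they have a fixed law with mean $0$, variance $1$ and finite eighth moment. The $\lambda_j>0$ may depend on $p$. Put $\Lambda^2=\sum_j\lambda_j^2$ and $\ell^2=\E\|\bi X_1-\bi X_2\|^2$. If $\Lambda\to\infty$ and $\max_j\lambda_j=o(\Lambda)$, then the Euclidean distance satisfies $V\sim\Lambda/\ell$, \textbf{C2}, \textbf{C3} and (\ref{eq:ii}).
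\end{lemma}
\begin{proof}
We may assume $\E\bi Z=\bi 0$. Let $Q=\|\bi X_1-\bi X_2\|^2$. Expanding the fourth power of a sum of independent centered variables gives $\|Q-\ell^2\|_4=O(\Lambda)$. Hence $\|\sqrt Q-\ell\|_4=O(\Lambda/\ell)$ and $\|d_{12}\|_4=O(\Lambda/\ell)$. In the identity
\[
\sqrt Q=\ell+\frac{Q-\ell^2}{2\ell}-\frac{(\sqrt Q-\ell)^2}{2\ell},
\]
the last term has $L^2$ norm $O(\Lambda^2/\ell^3)$. This is $o(\Lambda/\ell)$, because $\Lambda^2\le\ell^2\max_j\lambda_j$. Double centering is a contraction in $L^2$, and it turns $Q$ into $-2\bi X_1^T\bi X_2$. Since $\|\bi Z_1^T\bi Z_2\|_2=O(1)$, we obtain
\[
\|d_{12}-d^0_{12}\|_2=o(\Lambda/\ell),\qquad d_{12}^0=-\ell^{-1}\sum_j\lambda_jW_{1j}W_{2j}.
\]
Now $\|d_{12}^0\|_2=\Lambda/\ell$, which gives $V\sim\Lambda/\ell$ and \textbf{C2}. The operator with kernel $d^0$ has norm $\max_j\lambda_j/\ell=o(V)$. Thus $\|D\|_{(4)}^4\le\|D\|_{\rm op}^2V^2=o(V^4)$, which is \textbf{C3}. Finally, (\ref{eq:ii}) holds because $d^0_{12}$ is independent of $(Y_1,Y_2)$.
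\end{proof}

Lemma \ref{lem:lin} applies to Examples 2 and 3, with $\lambda_j$ the eigenvalues of the noise covariance matrix. In Example 3, a block of length $j$ has one eigenvalue $(j+1)/2$, and its other eigenvalues equal $1/2$. Hence $\max_j\lambda_j=O(\sqrt p)$ and $\Lambda^2\ge cp^{3/2}$. The required moments of $Z$ come from the next lemma.

\begin{lemma}\label{lem:ex}
In Example 1, $\E Z^{2M}\le Cb_M^{-2M}$ for every integer $M\ge1$. Moreover,
\begin{equation}\label{eq:orth}
\E\big(Z^se^{itZ}(I_k(Y)-p_k)\big)=0\qquad\text{for }|t|<\omega-1,\quad s=0,1,2,\dots
\end{equation}
In particular, $P(Y=k)=p_k$ and $\tau\ge\omega-1$.
\end{lemma}
\begin{proof}
The factor of $f$ with $j=0$ is integrable. The next $M$ factors are each at most $(b_Mz)^{-2}$, and the rest are at most $1$. This proves the moment bound.

The function $f/c_f$ is the characteristic function of $\sum_jb_j(U_j+U_j')$, where all $U_j,U_j'$ are independent and uniform on $[-1,1]$. This sum lies in $[-1,1]$. By Fourier inversion, the characteristic function of $Z$ vanishes outside $[-1,1]$. Differentiating it gives $\E(Z^se^{itZ})=0$ for $|t|>1$.

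As a function of $Z$, the variable $I_k(Y)-p_k$ has period $2\pi/\omega$ and mean zero over a period. Its Fej\'er means are linear combinations of $e^{ij\omega Z}$ with integers $j\ne0$, and they converge to it boundedly almost everywhere. Dominated convergence gives (\ref{eq:orth}).
\end{proof}

\subsection{Proof of Theorem \ref{th:ineq}}
Let $\rho$ be the signed measure $\rho(B)=\E\big(1\{\bi X\in B\}(I_k(Y)-p_k)\big)$. Its variation measure is at most $F$, and its Fourier transform is $\hat\rho=p_k(\psi_k-\psi)$. Thus $\varepsilon=|\hat\rho(\bi u)|\le2p_k(1-p_k)\le1/2$. Some point $\bi x_0$ satisfies $\E\|\bi X-\bi x_0\|\le\Delta$. After a translation we may assume $\E\|\bi X\|\le\Delta$.

For $a>0$ define
\[
J(a)=\int e^{i\bi u^T\bi x}e^{-a\|\bi x\|^2}d\rho(\bi x)=\E\hat\rho(\bi u+\sqrt{2a}\bi N).
\]
The likelihood ratio of ${\cal N}_p(\bi u,2a\bi I)$ with respect to ${\cal N}_p(\bi 0,2a\bi I)$ has second moment $e^{\|\bi u\|^2/(2a)}$. By the Cauchy--Schwarz inequality and (\ref{eq:m}),
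\begin{equation}\label{eq:J}
|J(a)|^2\le e^{\|\bi u\|^2/(2a)}\,m(a).
\end{equation}
This bound is poor for small $a$. We therefore approximate the constant function by a combination of Gaussians, none of which has a small $a$.

Put $R=4\Delta/\varepsilon$ and $L=\lceil\|\bi u\|R+4\log(4/\varepsilon)\rceil$, so that $L\ge9$. Consider the polynomial
\[
B(y)=\sum_{j=L}^{2L}\binom{2L}jy^j(1-y)^{2L-j}=\sum_{j=L}^{2L}c_jy^j .
\]
It maps $[0,1]$ into $[0,1]$, and $\sum_j|c_j|\le9^L$. By Hoeffding's inequality, $1-B(y)\le e^{-L/4}\le\varepsilon/4$ for $y\in[3/4,1]$.

Let $1/(8R^2)\le s\le1/(4R^2)$. Then $e^{-s\|\bi x\|^2}\ge3/4$ for $\|\bi x\|\le R$, while $P(\|\bi X\|>R)\le\varepsilon/4$. Hence
\[
\Big|\sum_{j=L}^{2L}c_jJ(js)\Big|=\Big|\int e^{i\bi u^T\bi x}B\big(e^{-s\|\bi x\|^2}\big)d\rho(\bi x)\Big|\ge\frac\varepsilon2 .
\]
Some $j\in[L,2L]$ thus has $|J(js)|\ge9^{-L}\varepsilon/2$. For this $j$ we have $\|\bi u\|^2/(2js)\le4\|\bi u\|^2R^2/L\le4\|\bi u\|R$, and (\ref{eq:J}) gives
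\[
\sum_{j=L}^{2L}m(js)\ge\frac{\varepsilon^2}4\,81^{-L}e^{-4\|\bi u\|R}.
\]
Integrate this against $s^{-3/2}ds$ over the range of $s$, which has measure $(4\sqrt2-4)R\ge R$. By (\ref{eq:mix}), the integral of the left side is at most $\sum_{j=L}^{2L}2\sqrt{\pi j}\,G\le4^LG$. Since $\varepsilon^2R/4=\varepsilon\Delta$ and $324<e^6$,
\[
\frac G\Delta\ge\varepsilon\,e^{-6L-4\|\bi u\|R}\ge e^{-6}\varepsilon\Big(\frac\varepsilon4\Big)^{24}e^{-10\|\bi u\|R}\ge\Big(\frac\varepsilon5\Big)^{25}e^{-40\|\bi u\|\Delta/\varepsilon}.
\]

Under a fixed alternative, choose $k$ and a vector $\bi u$ supported on the first $q$ coordinates so that $\varepsilon>0$. Neither $\|\bi u\|$ nor $\varepsilon$ depends on $p\ge q$, and $c\le\Delta\le C\sqrt p$. The last assertion follows. \qed

\subsection{Proof of Theorem \ref{th:exact}}
Lemma \ref{lem:lin} with $\lambda_j=\sigma^2$ gives \textbf{C2}, \textbf{C3}, (\ref{eq:ii}) and $V\to\sigma/\sqrt2$.

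By independence, $m(a)=m_Z(a)\phi(a)^{p-q}$. Here $\phi(a)=\E e^{-a(\xi_{q+1}-\xi_{q+2})^2}$ and
\[
m_Z(a)=(4\pi a)^{-q/2}\int_{\R^q}h(\bi t)\,e^{-\|\bi t\|^2/(4a)}d\bi t,
\]
where $h=\sum_kp_k|\psi_k-\psi|^2$ is formed from the characteristic functions of $\bi Z$. The function $h$ is continuous and takes values in $[0,1]$. It vanishes on the centered ball of radius $\tau$, and it does not vanish identically on any larger centered ball.

For the lower bound fix $\tau'>\tau$. Then $m_Z(a)\ge c\,e^{-\tau'^2/(4a)}$ for $a\le1$, with $c$ depending on $\tau'$. Jensen's inequality gives $\phi(a)\ge e^{-2\sigma^2a}$. Restricting (\ref{eq:mix}) to $[a_*,a_*+1/p]$, where $a_*=\tau'/(\sigma\sqrt{8p})$, we get
\[
G\ge c\,p^{-1}e^{-\sigma\tau'\sqrt{2p}}\qquad\text{for large }p.
\]

For the upper bound, $G\le\Delta=O(\sqrt p)$ suffices if $\tau=0$. Let $\tau>0$ and fix $0<\theta<1$. We have $m_Z(a)\le P(2a\chi_q^2>\tau^2)$, and $\phi(a)=1-2\sigma^2a+o(a)$ as $a\to0$. So there is $a_0>0$ such that
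\[
a^{-3/2}m_Z(a)\le e^{-\theta\tau^2/(4a)},\qquad\phi(a)\le e^{-2\theta\sigma^2a}\qquad(0<a\le a_0).
\]
On $(0,a_0]$ the integrand in (\ref{eq:mix}) is then at most $\exp\{-\theta\sigma\tau\sqrt{2(p-q)}\}$, by the inequality of arithmetic and geometric means. The integral over $(a_0,\infty)$ is $O(\phi(a_0)^{p-q})$, which is exponentially small in $p$. Letting $\tau'\downarrow\tau$ and $\theta\uparrow1$ proves (\ref{eq:rate}).

In case 1, (\ref{eq:rate}) gives $nG/V\to\infty$, and Lemma \ref{lem:one} applies. In case 2 it gives $nG/V\to0$. Then (\ref{eq:psd}) implies (\ref{eq:i}), and Lemma \ref{lem:clt} applies. \qed

\subsection{Proof of Theorem \ref{th:iff}}
Suppose $\log n/\sqrt p\to\infty$. We have $V^2\le\E\|\bi X_1-\bi X_2\|^2\le Cp$. Under any fixed alternative, Theorem \ref{th:ineq} gives $nG/V\to\infty$, so $T_n\to\infty$ in probability by Lemma \ref{lem:one}.

Otherwise $\log n/\sqrt p\le L$ along a subsequence, for some finite $L$. Take Example 2 with $\omega=L+2$ and any admissible $(b_j)$. By Lemma \ref{lem:ex}, $\tau\ge L+1$. Case 2 of Theorem \ref{th:exact} then applies along the subsequence. \qed

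\subsection{Proof of Theorem \ref{th:all}}
Use Example 3 if $\gamma=1/2$ and Example 2 if $\gamma=1/3$, in both cases with $\omega=2$. The Euclidean distance satisfies \textbf{C1}--\textbf{C3} by Lemma \ref{lem:lin}. Put $M=\lceil p^\gamma\rceil$.

Let $\bi\Gamma=(\bi X_i^T\bi X_j)_{i,j\le7}$ be the Gram matrix of seven observations. Define
\[
\eta=\max_E\ \E\big|P(E\mid\bi\Gamma)-P(E)\big|,
\]
where $E$ ranges over the events determined by $Y_1,\dots,Y_7$. The main step is to show that these labels are almost independent of $\bi\Gamma$.

\begin{lemma}\label{lem:gram}
With $\delta=Mb_M$, we have $\eta\le Cp\exp(-c\,\delta^4M)$ for all large $p$.
\end{lemma}
\begin{proof}
Note that $\delta\le\sum_jb_j\le1/2$. For large $p$, at least $r$ of the noise eigenvalues $\lambda_j$ are at least $\lambda$, where
\[
r\ge M/2,\qquad1\le\lambda\le M,\qquad r\lambda^2\ge M^3/32 .
\]
In Example 2 take $r=p-1$ and $\lambda=1$. In Example 3 take $\lambda=M/4$ and use the blocks with lengths between $M/2$ and $M$. These blocks are fully observed, since $M(M+1)/2\le p-1$.

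Let $\bi z=(Z_1,\dots,Z_7)^T$ collect the first coordinates of the observations. Diagonalizing the noise covariance gives $\bi\Gamma=\bi z\bi z^T+\sum_j\lambda_j\bi N_j\bi N_j^T$, where the $\bi N_j$ are i.i.d.\ ${\cal N}_7(\bi 0,\bi I)$ and independent of $\bi z$. Fix $E$ and put $\zeta=1_E-P(E)$. On the $28$-dimensional space of symmetric matrices, consider the signed measure $\nu(B)=\E(\zeta\,1\{\bi\Gamma\in B\})$. Its total variation norm is $\E|\E(\zeta\mid\bi\Gamma)|$. Its Fourier transform satisfies
\[
|\hat\nu(\bi\Theta)|=\big|\E\big(\zeta e^{i\bi z^T\bi\Theta\bi z}\big)\big|\prod_j\det(\bi I+4\lambda_j^2\bi\Theta^2)^{-1/4}.
\]
Both the expectation and the product have modulus at most one. We use the expectation for $\|\bi\Theta\|\le\theta_0$ and the product for $\|\bi\Theta\|>\theta_0$, where $\theta_0=\delta^2/(52M)$.

By (\ref{eq:orth}) with $t=0$ and the independence of the observations, $\zeta$ is orthogonal to every polynomial in $\bi z$. Subtract from the exponential its Taylor polynomial of degree $M-1$. Lemma \ref{lem:ex} and $M!\ge(M/e)^M$ give, for $\|\bi\Theta\|\le\theta_0$,
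\[
|\hat\nu(\bi\Theta)|\le\frac{\|\bi\Theta\|^M\,\E\|\bi z\|^{2M}}{M!}\le C\Big(\frac{7eM\|\bi\Theta\|}{\delta^2}\Big)^M\le Ce^{-M}.
\]
For all $\bi\Theta$ we have $|\hat\nu(\bi\Theta)|\le(1+4\lambda^2\|\bi\Theta\|^2)^{-r/4}$. Since $4\lambda^2\theta_0^2\le1$ and $r\to\infty$,
\[
\int_{\|\bi\Theta\|>\theta_0}|\hat\nu|\le(1+4\lambda^2\theta_0^2)^{-r/8}\int(1+4\|\bi\Theta\|^2)^{-r/8}d\bi\Theta\le Ce^{-r\lambda^2\theta_0^2/4}.
\]
Together these bounds give $\int|\hat\nu|\le Ce^{-c_1\delta^4M}$ for an absolute constant $c_1>0$. By Fourier inversion, $\nu$ has a density bounded by $Ce^{-c_1\delta^4M}$. Also $\E\|\bi\Gamma\|\le\E\,\mathrm{tr}\,\bi\Gamma\le Cp$. For every $R>0$, the total variation norm of $\nu$ is therefore at most
\[
CR^{28}e^{-c_1\delta^4M}+P(\|\bi\Gamma\|>R)\le CR^{28}e^{-c_1\delta^4M}+Cp/R .
\]
Take $R=\exp(c_1\delta^4M/29)$.
\end{proof}

We now choose $(b_j)$ and ${\cal P}$ so that
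\begin{equation}\label{eq:eta}
n^\beta\eta\to0\quad\text{along }{\cal P},\text{ for every }\beta>0 .
\end{equation}
Let $\delta_i=2^{-i-2}$ for $i\ge1$. By assumption, $\liminf\log(np)/M=0$. We can thus select a sequence ${\cal P}$ of dimensions whose values $M_1<M_2<\cdots$ of $M$ satisfy $\log(np)\le\delta_i^5M_i$ at the $i$th dimension. Put $M_0=0$, $b_0=1/4$ and
\[
b_j=\delta_i/M_i\qquad\text{for }M_{i-1}<j\le M_i .
\]
This sequence is nonincreasing, and its sum is at most $1/2$. At the $i$th dimension, $\delta=\delta_i$ and $\delta^4M\ge\log(np)/\delta_i$. Lemma \ref{lem:gram} gives (\ref{eq:eta}).

If $\log n=o(p^\gamma/\log^8p)$, take instead $b_j=c_0/\{(j+2)\log^2(j+2)\}$ with a small $c_0>0$. Then $\delta^4M\ge cp^\gamma/\log^8p$, and (\ref{eq:eta}) holds along all dimensions.

It remains to deduce the two conclusions from (\ref{eq:eta}). The function $d$ need not be invariant, because its centering involves $F$. We work instead with the contrasts
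\[
h_{ij}^{st}=g_{ij}-g_{it}-g_{sj}+g_{st}=d_{ij}-d_{it}-d_{sj}+d_{st}
\]
for distinct $i,j,s,t\le7$. The first expression shows that they are functions of $\bi\Gamma$. The second shows that integrating out observations $s$ and $t$ leaves $d_{ij}$, and that $\|h_{ij}^{st}\|_2=2V$ and $\|h_{ij}^{st}\|_4\le4\|d_{12}\|_4$.

Put $\zeta_{ij}^{kl}=I_k(Y_i)I_l(Y_j)-p_kp_l$. Since $\E d_{12}=\E d_{12}d_{13}=0$, we have
\begin{align*}
\langle\pi_k,D\pi_k\rangle&=\E\big(h_{12}^{45}\,\zeta_{12}^{kk}\big),\\
\|D\pi_k\|_2^2&=\E\big(h_{12}^{45}\,h_{13}^{67}\,\zeta_{23}^{kk}\big),\\
\E\big(d_{12}^2I_k(Y_1)I_l(Y_2)\big)-p_kp_lV^2&=\E\big(h_{12}^{45}\,h_{12}^{67}\,\zeta_{12}^{kl}\big).
\end{align*}
On the right, each $\zeta$ may be replaced by $\E(\zeta\mid\bi\Gamma)$. This variable is bounded by $1$ and has $L^1$ norm at most $\eta$, so its $L^2$ norm is at most $\sqrt\eta$.

By the Cauchy--Schwarz inequality, the first line is at most $2V\sqrt\eta$ in absolute value. With Lemma \ref{lem:basic} and (\ref{eq:eta}), this proves part 1. The other two lines are at most $16\|d_{12}\|_4^2\sqrt\eta$ in absolute value. Under \textbf{C2} this is $O(V^2\sqrt{n\eta})=o(V^2/n)$. Hence (\ref{eq:i}) and (\ref{eq:ii}) hold, and Lemma \ref{lem:clt} proves part 2. \qed

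\subsection{Proof of Theorem \ref{th:gauss}}
Let $a=p^{-1/3}$ and $\kappa(\bi x,\bi y)=e^{-a\|\bi x-\bi y\|^2}$. Then $g=\sqrt2(1-\tilde\kappa)$, where
\[
\tilde\kappa=1-\sqrt{1-\kappa}=\sum_{j\ge1}c_j\kappa^j,\qquad c_j>0,\quad c_1=\tfrac12,\quad\sum_jc_j=1 .
\]
It follows that $-D$ is positive semidefinite and that
\begin{equation}\label{eq:kap}
\kappa/2\le\tilde\kappa\le\kappa,\qquad G\ge m(a)/\sqrt2,\qquad V^2\le2\,\E\kappa^2(\bi X_1,\bi X_2).
\end{equation}
Put $B_k=\E\kappa(\bi X_1^{(k)},\bi X_2^{(k)})$, $B=\max_kB_k$ and $\mu_k=\E\|\bi X_1^{(k)}-\bi X_2^{(k)}\|^2$. Jensen's inequality gives $B_k\ge e^{-a\mu_k}$. Apply the inequality $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, in each coordinate. Independence and the bounded fourth moments give, for $s=2,4$,
\begin{equation}\label{eq:mom}
\E\kappa^s(\bi X_1^{(k)},\bi X_2^{(k)})\le e^{-sa\mu_k+Ca^2p}\le B^se^{Cp^{1/3}}.
\end{equation}

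\noindent\textbf{Part 1.} Since $m(2a)\ge0$, the mean $\E\kappa^2(\bi X_1,\bi X_2)$ is at most the weighted average of its within-class versions. By (\ref{eq:kap}) and (\ref{eq:mom}), $V\le CBe^{Cp^{1/3}}$.

By conditional independence, there is a fixed coordinate $j_0$ whose conditional laws are not all equal. Let $p\ge j_0$. Choose $k$ with $B_k=B$, and then a class $l$ in which the law of $\xi_{j_0}$ differs from its law in class $k$. Let $\varphi_k\ne\varphi_l$ be the characteristic functions of these two laws.

In the next display, norms are taken in $L^2$ of the centered Gaussian measure with variance $2a$ in each coordinate, so that $\|\psi_k\|_2^2=B$. The functions $\psi_k$ and $\psi_l$ are tensor products. The modulus of their normalized inner product is thus a product over coordinates, and it is at most the factor for $j_0$. Since $\|\varphi_k\|_2\le1$,
\[
\|\psi_k-\psi_l\|_2^2\ge B\Big(1-\frac{|\langle\varphi_k,\varphi_l\rangle|^2}{\|\varphi_k\|_2^2\|\varphi_l\|_2^2}\Big)\ge B\min_{z\in\mathbb C}\|\varphi_k-z\varphi_l\|_2^2 .
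\]
The continuous functions $\varphi_k$ and $\varphi_l$ differ and both equal $1$ at $0$. They are therefore linearly independent in $L^2[-R,R]$ for some $R$. On this interval the Gaussian density is at least $(4\pi)^{-1/2}e^{-R^2/(4a)}$. There are finitely many pairs $(k,l)$, so the minimum is at least $ce^{-C/a}$ with constants free of $p$. By (\ref{eq:m}),
\[
m(a)\ge\tfrac12\min(p_k,p_l)\,\|\psi_k-\psi_l\|_2^2\ge cBe^{-Cp^{1/3}}.
\]
Hence $nG/V\ge cne^{-Cp^{1/3}}\to\infty$, and Lemma \ref{lem:one} applies.

\medskip
\noindent\textbf{Part 2.} Now $F_k=F$ for all $k$. The operator ${\cal K}$ with kernel $\kappa$ on $L^2(F)$ is the tensor product of the corresponding operators ${\cal K}_j$ for the coordinates. Fix $j$, let $x_1,\dots,x_4$ be independent copies of $\xi_j$, and put $\kappa_{st}=e^{-a(x_s-x_t)^2}$. Then
\[
\|{\cal K}_j\|_{(2)}^4-\|{\cal K}_j\|_{(4)}^4=\tfrac12\,\E(\kappa_{13}\kappa_{24}-\kappa_{14}\kappa_{23})^2 .
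\]
The exponents of the two products differ by $2a(x_1-x_2)(x_3-x_4)$. Consider the event that $|x_1-x_2|\ge c$, $|x_3-x_4|\ge c$ and $\max_s|x_s|\le C$. For suitable constants, the Paley--Zygmund and Markov inequalities bound its probability from below uniformly in $j$. The right side is therefore at least $ca^2$. Since $\|{\cal K}_j\|_{(2)}\le1$,
\[
\|{\cal K}\|_{(4)}^4/\|{\cal K}\|_{(2)}^4\le(1-ca^2)^p\to0 .
\]

Let $\tilde{\cal K}$ be the operator with kernel $\tilde\kappa$. The pointwise bounds in (\ref{eq:kap}) give $\|\tilde{\cal K}\|_{(4)}\le\|{\cal K}\|_{(4)}$ and $\|\tilde{\cal K}\|_{(2)}\ge\|{\cal K}\|_{(2)}/2$. Thus $\|\tilde{\cal K}\|_{(4)}=o(\|\tilde{\cal K}\|_{(2)})$. We have $D=-\sqrt2\,\Pi\tilde{\cal K}\Pi$, where $\Pi$ is the projection on the centered functions. The complementary projection has rank one, so
\[
\|\tilde{\cal K}-\Pi\tilde{\cal K}\Pi\|_{(2)}\le2\|\tilde{\cal K}\|_{\rm op}=o(\|\tilde{\cal K}\|_{(2)}).
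\]
Consequently $V\sim\sqrt2\,\|\tilde{\cal K}\|_{(2)}\ge B/\sqrt2$, and \textbf{C3} holds. By (\ref{eq:mom}), $\E d_{12}^4\le CB^4e^{Cp^{1/3}}=o(nV^4)$, which is \textbf{C2}. Conditions (\ref{eq:i}) and (\ref{eq:ii}) are immediate under independence, and Lemma \ref{lem:clt} gives the normal limit. \qed

\end{document}
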